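\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\title[Feature Selection under Latent Dependence]{Sharp Thresholds for Distribution-Free Feature Selection under Latent Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given samples from $K$ distributions on $d$ features, one wants to select the features that differ between the classes, while controlling the familywise error rate. We determine how much the other features can help in selecting a given one, when they share a latent variable $U$ that is independent of the class and can be recovered from a slowly growing number of randomly chosen features. We give an algorithm that controls the error rate in finite samples under arbitrary dependence, and selects the feature from $(1+o(1))(\log d)/I$ observations. If $U$ accounts for the dependence of the feature and the class on all but $o(d)$ features, no valid procedure does better in the worst case over changes to $o(d)$ features. The constant $I$ is the value of a transport problem with entropy cost. It depends on whether the nulls to be protected are marginal, joint, or joint with a known sparsity bound, and in the last case it is the conditional mutual information given $U$. Procedures that rank features by a univariate statistic can need more observations by an arbitrarily large factor. The results cover fixed alternatives and $L^2$-differentiable local alternatives, and require no linear or parametric model.
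\end{abstract}

\maketitle

\section{Introduction}\label{int}

A common task in genomics is to find, among thousands of features, those whose distribution changes across $K$ conditions. The features are rarely independent. In single cell data, for example, a large share of the genes respond to the same unobserved cell state. It is natural to expect that a method which looks at several features together will find changes that a feature-by-feature analysis misses.

This expectation motivates the graph-based feature selection algorithm of Ghosh et al.\ \cite{gfs}, which runs multisample cross-match tests \cite{rosen,mukherjee} down a clustering tree of the features \cite{hierarchical}. Their target is the \emph{signal set}: a set $L$ such that every nonempty subset of $L$ differs in distribution across the classes, while the complement of $L$ has the same joint distribution in all classes. For a fixed number $d$ of features, they obtain power tending to one with asymptotic control of the familywise error rate (FWER).

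That guarantee does not show an advantage for multivariate methods. A signal set, when it exists, is exactly the set of features whose one-dimensional marginals differ. For fixed $d$, any consistent univariate test with a Bonferroni correction therefore does equally well. An advantage has to be sought in the number of observations needed when $d$ is large. The question of this paper is how large that advantage can be, for procedures whose error control makes no assumption on the form of the distributions.

Earlier work falls into two groups. Distribution-free selection usually ranks the features by a univariate statistic; see \cite{jha,kipnis} for recent $K$-sample examples, and \cite{gaostoev} for sharp results on thresholding in additive noise. The Westfall--Young method \cite{wy} uses the dependence to choose the cutoff, and it is asymptotically optimal in a class of such procedures under block dependence \cite{mmb}. The second group uses the dependence to build better statistics, but within a model. Correlation is known to help in Gaussian sparse detection \cite{halljin,kotekal}. Linear latent factors can be estimated and removed before testing means, with the help of negative control features or of sparsity \cite{leek,ruv,cate,farm}. We are not aware of a sharp threshold for nonparametric selection under latent dependence, or of a procedure that attains one with finite-sample error control.

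Our answer is as follows. Let $Y$ be the class, $X$ the feature of interest and $U$ a latent variable independent of $Y$. Suppose that $U$ can be recovered from randomly chosen features, and that given $U$, all but $o(d)$ features are independent of $(X,Y)$. Then the critical sample size for selecting $X$, whatever a vanishing fraction of the other features may do, is $(\log d)/I$, where
\begin{equation}\label{eq:intro}
I=\min_{\nu}\ \e\,\KL\big(\law(X\mid \nu,U,Y)\,\big\|\,\nu\big).
\end{equation}
The minimum is over random probability measures $\nu$ coupled with $(X,U,Y)$. The constraint on $\nu$ is set by the error guarantee that is demanded.

\begin{center}
\begin{tabular}{|l|l|c|}
\hline
FWER is controlled for & Constraint on $\nu$ & $I$\\
\hline\hline
all features with equal marginals & $\e[\nu\mid Y]$ is constant & $I_1$\\
\hline
every signal set, as in \cite{gfs} & $\nu$ is independent of $Y$ & $I_2$\\
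\hline
signal sets of size at most $s=o(d)$ & $(\nu,U)$ is independent of $Y$ & $I_3$\\
\hline
\end{tabular}
\end{center}

Procedures that rank by a univariate statistic, with any data-dependent cutoff, are limited to the mutual information $I_0=I(X;Y)$. We have
\[
I(X;Y)=I_0\le I_1\le I_2\le I_3=I(X;Y\mid U).
\]
Each inequality can be strict, and $I_1/I_0$ can be arbitrarily large. Multivariate methods can thus win by any factor, even under the most demanding guarantee. For weak signals, $I_1$ and $I_2$ agree to first order and are given by an explicit series whose first term is the univariate information. When the signal set has size $d^{o(1)}$, the threshold for $I_3$ can be approached under the first guarantee as well.

The main tool is a maximal inequality for arbitrarily dependent null features. It charges the multiplicity cost $\log d$ only to the variation of a feature that is not shared with the others. Its proof uses the exponential weights potential \cite{cbl}; the idea of deriving tail bounds from regret bounds appears in \cite{rs,lugosineu}. Conditioning on a few random coordinates is the pinning device of \cite{montanari}. The duality behind \eqref{eq:intro} is related to those for optimal e-values \cite{safe} and weak transport costs \cite{grst}, and the projection in its local form is familiar from estimation with known marginals \cite{brw}. The lower bounds use the truncated second moment method \cite{ingster}.

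Section~\ref{sec:meth} describes the algorithm. Section~\ref{theory} proves its error control, its power and the matching lower bounds. Section~\ref{sec:ex} computes the thresholds in three settings, and Section~\ref{sec:disc} discusses limitations. The technical lemmas are in the Appendix.

\section{Methodology}\label{sec:meth}

Let $F_1,\ldots,F_K$ be unknown distributions on $[0,1]^d$. Real features are brought to this range by any fixed strictly increasing map, and atoms are allowed. We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of a pair $(\mathbf X,Y)$. Here $\p(Y=y)=\pi_y>0$ is fixed and known, and $\mathbf X=(X_1,\ldots,X_d)\sim F_y$ given $Y=y$. We write $Q$ for the law of the pair, $X_{il}$ for the $l$-th feature of $\mathbf X_i$, and $[d]=\{1,\ldots,d\}$.

Samples of fixed sizes can be put in this form. Draw labels from $\pi$, attach to each an unused observation of that class, and select nothing if a class runs out. Error control is preserved, and if the class proportions converge to $\pi$, only a vanishing fraction of the data need be left unused.

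\begin{definition}\label{def:valid}
Fix $\alpha\in(0,1)$ and an integer $s\ge1$. A set $N\subseteq[d]$ is
\begin{enumerate}
\item \emph{$1$-null} if $X_l$ is independent of $Y$ for each $l\in N$;
\item \emph{$2$-null} if the vector $\mathbf X_N$ is independent of $Y$;
\item \emph{$3$-null} if it is $2$-null and $|N^c|\le s$.
\end{enumerate}
A possibly randomized procedure with output $S\subseteq[d]$ is \emph{$a$-valid} if $\p(S\cap N\ne\emptyset)\le\alpha$ for every $Q$ and every $a$-null set $N$.
\end{definition}

The requirement weakens as $a$ increases. By Lemma~\ref{lem:signal}, $2$-validity is the same as FWER control in the sense of \cite{gfs} at every $Q$ that has a signal set. Likewise, $3$-validity is FWER control at every $Q$ that has a signal set of size at most $s$.

Let $\cU$ be a compact metric space, possibly finite. A \emph{score} is a bounded measurable function $\psi$ on $[0,1]\times\cU\times[K]$, and $\|\psi\|$ is its supremum norm. For a probability measure $\nu$ on $[0,1]$, put
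\[
\Lambda_\psi(\nu,u,y):=\log\int e^{\psi(x,u,y)}\,\nu(dx).
\]

\begin{definition}\label{def:price}
Consider laws of triples $(\nu,U,Y)$, where $\nu$ is a random probability measure on $[0,1]$, $U\in\cU$ and $Y\sim\pi$. Such a law belongs to $\cG_1$ if $\e[\nu\mid Y]$ is constant, to $\cG_2$ if $\nu$ is independent of $Y$, and to $\cG_3$ if $(\nu,U)$ is independent of $Y$. The \emph{price} of a score is
\[
\Psi_a(\psi):=\sup_{\cG_a}\ \e\,\Lambda_\psi(\nu,U,Y).
\]
\end{definition}

Clearly $\Psi_1\ge\Psi_2\ge\Psi_3$, and each $\Psi_a$ is $1$-Lipschitz in the supremum norm. The price does not depend on the data. For instance, $\Psi_2(\psi)=\sup_\nu\sum_y\pi_y\sup_u\Lambda_\psi(\nu,u,y)$, with the supremum over nonrandom $\nu$.

Some scores have nonpositive price. Write $\bar g=\sum_y\pi_yg(\cdot,\cdot,y)$, and call $g$ \emph{centered} if $\bar g=0$. For centered $g$, whenever the expressions are bounded, the inequality $\log(1+v)\le v$ gives
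\begin{align}
\psi&=\log\{1+g(x,y)-f(u,y)\}+f(u,y)&&\Longrightarrow\quad\Psi_1(\psi)\le0,\label{eq:free1}\\
\psi&=\log\{1+g(x,u,y)\}&&\Longrightarrow\quad\Psi_3(\psi)\le0.\label{eq:free3}
\end{align}
Indeed, in both cases $\Lambda_\psi\le\int g\,d\nu$, which has mean zero under the relevant constraint.

The algorithm uses $m$ randomly chosen \emph{control} features in place of the latent variable. Let $[x]_m$ be the left endpoint of the dyadic interval of length $2^{-m}$ containing $x$, the last interval being closed. The rounded controls take values in a finite set, which plays the role of $\cU$. We call the procedure \emph{random-control selection} (RCS).

\bigskip
\begin{algorithm}[H]
\caption{Random-Control Selection}\label{alg1}
\KwIn{$a\in\{1,2,3\}$, a level $\alpha$, an integer $m$, and a finite family $\cF$ of scores}
\KwOut{A set $S\subseteq[d]$}
Draw $R_1,\ldots,R_m$ independently and uniformly from $[d]$\;
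Set $Z_i=([X_{iR_1}]_m,\ldots,[X_{iR_m}]_m)$ for $1\le i\le n$\;
Put $l$ in $S$ if, for some $\psi\in\cF$,
\[
\sum_{i=1}^n\psi(X_{il},Z_i,Y_i)-n\Psi_a(\psi)>\log d+\|\psi\|\sqrt{2n\log(2|\cF|/\alpha)}.
\]
\end{algorithm}
\bigskip

The following \emph{default tuning} needs no knowledge of $Q$. Let $\cV$ be the set of functions of $([x]_m,z,y)$ with values in $\{i/m:i\in\mathbb Z,\ |i|\le m^2\}$, and put
\[
t:=\sqrt{(\log d)/n}.
\]
Let $\cF$ consist of $\cV$ and of the scores
\begin{equation}\label{eq:family}
\log\{1+t(g-\bar g-f)\}+tf,\qquad g,f\in\cV,
\end{equation}
for which the quantity in braces is everywhere at least $1/2$. Let $m\to\infty$ with $m\le\frac12\sqrt{\log\log d}$. If $a=3$, we assume $s=o(d)$ and also require $ms/d\le\alpha/2$. Since $|\cF|\le2|\cV|^2$ and $\log|\cV|=K2^{m+m^2}\log(2m^2+1)$, we have $\log|\cF|=o(\log d)$. With this tuning the algorithm reads one contingency table per feature.

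\section{Theoretical Guarantees of the RCS Algorithm}\label{theory}

\subsection{Error control}
The first result involves no latent variable and no asymptotics.

\begin{thm}\label{thm:valid}
For all $n$, $d$, $m$ and $\cF$, Algorithm~\ref{alg1} is $a$-valid for $a\in\{1,2\}$. For $a=3$ it is $3$-valid provided $ms/d\le\alpha/2$.
\end{thm}

\begin{proof}
Let $N\neq\emptyset$ be $a$-null, and condition on the indices $R_1,\ldots,R_m$. If $a=3$, suppose that they all lie in $N$; this fails with probability at most $\alpha/2$. Fix $\psi\in\cF$, and define
\[
W_{il}:=\exp\Big\{\sum_{k\le i}\psi(X_{kl},Z_k,Y_k)\Big\},\qquad
\nu_i:=\frac{\sum_{l\in N}W_{i-1,l}\,\delta_{X_{il}}}{\sum_{l\in N}W_{i-1,l}}.
\]
Thus $\nu_i$ is a weighted empirical distribution of the null features within observation $i$. The ratio of $\sum_{l\in N}W_{il}$ to $\sum_{l\in N}W_{i-1,l}$ equals $\exp\Lambda_\psi(\nu_i,Z_i,Y_i)$. Telescoping gives
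\begin{equation}\label{eq:tele}
\max_{l\in N}\sum_{i=1}^n\psi(X_{il},Z_i,Y_i)\le\log\sum_{l\in N}W_{nl}=\log|N|+\sum_{i=1}^n\Lambda_\psi(\nu_i,Z_i,Y_i).
\end{equation}

Given the first $i-1$ observations, the weights in $\nu_i$ are constants. If $a=1$, then $\e[\nu_i\mid Y_i]$ is a fixed mixture of marginals that do not depend on the class. If $a=2$, then $\nu_i$ is a function of $(X_{il})_{l\in N}$, and so is independent of $Y_i$. If $a=3$, the same is true of $(\nu_i,Z_i)$. In each case the conditional law of $(\nu_i,Z_i,Y_i)$ lies in $\cG_a$.

The summands on the right of \eqref{eq:tele} therefore have conditional means at most $\Psi_a(\psi)$, and they are bounded by $\|\psi\|$ in absolute value. By the Azuma--Hoeffding inequality, their sum exceeds $n\Psi_a(\psi)+\|\psi\|\sqrt{2n\log(2|\cF|/\alpha)}$ with probability at most $\alpha/(2|\cF|)$. A union bound over $\cF$ completes the proof.
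\end{proof}

For $a\in\{1,2\}$ the proof allows $Z_i$ to be any function of observation $i$. In particular, the controls may themselves be signals.

\subsection{The sample size threshold}
From now on $d\to\infty$. We consider a sequence of laws $Q=Q_d$ and features $j=j_d$. We also consider a latent variable $U$, defined jointly with $(\mathbf X,Y)$ and independent of $Y$, with values in a fixed compact metric space $(\cU,\varrho)$. The law $P_d$ of $(X_j,U,Y)$ is called the \emph{profile} of $j$. When only the profile matters, we write $X$ for $X_j$. Two conditions will be used.

\begin{enumerate}
\item[(A)] \emph{$U$ is pervasive.} With $R=(R_1,\ldots,R_m)$ and $Z$ as in Algorithm~\ref{alg1},
\[
\lim_{m\to\infty}\limsup_{d\to\infty}\ \e\Big[\min_{\hat u}\e\big[\varrho(U,\hat u(Z))\mid R\big]\Big]=0 .
\]
\item[(B)] \emph{$U$ accounts for the dependence.} There is a set $D\ni j$ of size $o(d)$ such that $\mathbf X_{D^c}$ and $(X_j,Y)$ are conditionally independent given $U$.
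\end{enumerate}

A constant $U$ always satisfies (A). So does a $U$ with a fixed law for which a positive fraction of the features are conditionally i.i.d.\ from a fixed kernel $\chi(\cdot\mid U)$, with $u\mapsto\chi(\cdot\mid u)$ injective. Indeed, the empirical distribution of the controls of that kind converges to $\chi(\cdot\mid U)$. Condition (B) does not restrict the dependence within $D$ or within $D^c$.

\begin{definition}\label{def:info}
For a profile $P$, let $I_0(P):=I(X;Y)$. For $a\in\{1,2,3\}$, let $I_a(P)$ be the infimum of $\e\,\KL(\law(X\mid\nu,U,Y)\,\|\,\nu)$ over all laws of $(X,\nu,U,Y)$ such that $(X,U,Y)\sim P$ and the law of $(\nu,U,Y)$ lies in $\cG_a$.
\end{definition}

By Lemma~\ref{lem:dual}, the infimum is attained and $I_0\le I_1\le I_2\le I_3=I(X;Y\mid U)$. We work in either of two regimes, with $\gamma\in(0,\infty)$. In each, $\kappa_a$ compares the information in the sample with $\log d$.

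\medskip
\noindent\textbf{(F) Fixed alternatives.} Here $P_d=P$ and $n/\log d\to\gamma$. Put $\kappa_a:=\gamma I_a(P)$.

\medskip
\noindent\textbf{(L) Local alternatives.} Let $P_0$ be a profile under which $Y$ is independent of $(X,U)$, with expectation $\e_0$. Here $dP_d=(1+\theta h_\theta)\,dP_0$, where $0<\theta=\theta_d\to0$ and $n\theta^2/\log d\to\gamma$. We assume that $\e_0[h_\theta\mid U,Y]=0$, and that $h_\theta$ converges in $L^2(P_0)$ to a centered function $h$. Let $h_0:=\e_0[h\mid X,Y]$, and let
\[
Tg:=\e_0\big[\e_0[g\mid U,Y]\,\big|\,X,Y\big]
\]
act on functions of $(X,Y)$. Put $\kappa_a:=\gamma J_a/2$, where
\begin{equation}\label{eq:J}
J_0:=\e_0h_0^2,\qquad J_1=J_2:=\sum_{k\ge0}\e_0[h_0\,T^kh_0],\qquad J_3:=\e_0h^2 .
\end{equation}
Regime (L) accommodates every growth rate of $d$ with $\log d=o(n)$.

\begin{thm}\label{thm:power}
Let $a\in\{1,2,3\}$. Assume {\rm(A)}, and also {\rm(B)} if $a=3$. In regime {\rm(F)} or {\rm(L)}, if $\kappa_a>1$, then Algorithm~\ref{alg1} with the default tuning satisfies $\p(j\in S)\to1$.
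\end{thm}

\begin{proof}
The error in (A) is nonincreasing in $m$, so it tends to zero along any sequence $m\to\infty$. Hence, for $R$ in a set of probability $1-o(1)$, there is a function $\hat u$ with $\e[\varrho(U,\hat u(Z))\mid R]=o(1)$, uniformly over that set. If $a=3$, we can also make $\hat u$ depend only on controls outside $D$. To do so, use the first $m'$ controls, where $m'\to\infty$ and $m'|D|/d\to0$. Condition on such an $R$.

It suffices to find constants $C,\varepsilon>0$ and, for all large $d$, a score $\psi\in\cF$ with
\begin{equation}\label{eq:goal}
\|\psi\|\le Ct,\qquad \e\,\psi(X_j,Z,Y)-\Psi_a(\psi)\ge(1+\varepsilon)t^2 .
\end{equation}
Indeed, $nt^2=\log d$ and $\log|\cF|=o(\log d)$, so the cutoff for this score is $(1+o(1))\log d$. By Hoeffding's inequality, $j$ is then missed with probability at most $d^{-c}$ for some $c>0$.

\emph{Regime} (F). Here $t^2\to1/\gamma<I_a(P)$. By Lemma~\ref{lem:dual}, there is a continuous score $\psi_*$ on $[0,1]\times\cU\times[K]$ with $\e\,\psi_*(X,U,Y)-\Psi_a(\psi_*)>1/\gamma$. The score $\psi_*(x,\hat u(z),y)$ has price at most $\Psi_a(\psi_*)$, because applying $\hat u$ to the second coordinate of a triple preserves each constraint in Definition~\ref{def:price}. By uniform continuity, its mean is $\e\,\psi_*(X,U,Y)+o(1)$, and it is within $o(1)$ of some $\psi\in\cV$ in the supremum norm. This gives \eqref{eq:goal}.

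\emph{Regime} (L), $a\in\{1,2\}$. Here $t\to0$ and $\theta/t\to\sqrt\gamma$. By Lemma~\ref{lem:proj} and scaling, there are a centered continuous $g(x,y)$ and a continuous $f(u,y)$ with
\begin{equation}\label{eq:gf}
\sqrt\gamma\,\e_0[hg]-\tfrac12\e_0(g-f)^2>1 .
\end{equation}
Round $g([x]_m,y)$ to an element of $\cV$ and center it, and call the result $g_m$. Round $f(\hat u(z),y)$ to $f_m\in\cV$. For large $d$, the score $\psi=\log\{1+t(g_m-f_m)\}+tf_m$ belongs to $\cF$ and has norm $O(t)$. By \eqref{eq:free1}, $\Psi_a(\psi)\le0$. Moreover,
\begin{equation}\label{eq:expand}
\e\,\psi=t\,\e g_m-\tfrac12t^2\,\e(g_m-f_m)^2+O(t^3).
\end{equation}
Since $g_m$ is a centered function of $(X_j,Y)$, we have $\e g_m=\theta\,\e_0[h_\theta g_m]=\theta(\e_0[hg]+o(1))$. Since $\varrho(U,\hat u(Z))\to0$ in probability and $P_d\to P_0$ in total variation, $\e(g_m-f_m)^2\to\e_0(g-f)^2$. Now \eqref{eq:goal} follows from \eqref{eq:gf}.

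\emph{Regime} (L), $a=3$. Choose a centered continuous $g(x,u,y)$ close enough to $\sqrt\gamma\,h$ in $L^2(P_0)$ that \eqref{eq:gf} holds with $f=0$. Let $g_m$ be the centered rounding of $g([x]_m,\hat u(z),y)$, and let $\psi=\log(1+tg_m)$. Then $\Psi_3(\psi)\le0$ by \eqref{eq:free3}, and \eqref{eq:expand} holds with $f_m=0$. Put $\tilde g(x,u,y):=\e[g_m(x,Z,y)\mid U=u]$. This function is centered, and it converges to $g$ in $L^2(P_0)$ because $U$ has the same law under $P_0$ and $P_d$. By (B),
\[
\e g_m=\e\,\tilde g(X_j,U,Y)=\theta\,\e_0[h_\theta\tilde g]=\theta(\e_0[hg]+o(1)).
\]
We conclude as in the previous case.
\end{proof}

The event on $R$ in this proof does not depend on $j$. Hence any $d^{o(1)}$ features with the same profile, the same $U$ and the same $D$ are selected simultaneously. If they form the signal set, the power $\p(L\subseteq S)$ of \cite{gfs} tends to one.

\subsection{Lower bounds}
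A procedure that is told where to look pays nothing for multiplicity. A lower bound must therefore allow the position of the feature to vary.

\begin{definition}\label{def:variant}
A sequence $(Q',j')$, with its latent variable, is a \emph{variant} of $(Q,j)$ if there are sets $E\ni j,j'$ of size $o(d)$ such that $(X_{j'},\mathbf X_{E^c},U,Y)$ has the same law under $Q'$ as $(X_j,\mathbf X_{E^c},U,Y)$ has under $Q$.
\end{definition}

A variant has the same profile, and it inherits (A) and (B). So Theorem~\ref{thm:power} applies to every variant.

A \emph{ranking procedure} applies the same real-valued function to each column of the data together with the labels. Whenever it selects a feature, it also selects all features whose value is at least as large. Its cutoff may depend on all the data. The Bonferroni, Holm and Westfall--Young max-$T$ corrections of any univariate test are of this kind.

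\begin{thm}\label{thm:lower}
Assume {\rm(B)}, regime {\rm(F)} or {\rm(L)}, and that $X_j$ is not independent of $Y$. Let $S$ be a sequence of procedures, and suppose that either
\begin{enumerate}
\item $S$ is $a$-valid and $\kappa_a<1$, for some $a\in\{1,2,3\}$; or
\item $S$ is a $3$-valid ranking procedure and $\kappa_0<1$.
\end{enumerate}
Then there is a variant $(Q',j')$ under which $\limsup\p(j'\in S)\le\alpha$. The law $Q'$ has a signal set of size $o(d)$ that contains $j'$. In case {\rm(1)} with $a=3$, and in case {\rm(2)}, that signal set is $\{j'\}$.
\end{thm}

Power $\alpha$ is available without data, by selecting every feature with probability $\alpha$. Under (A) and (B), Theorems~\ref{thm:power} and~\ref{thm:lower} thus show that the best power over variants jumps from trivial to one at $\kappa_a=1$.

\begin{proof}
Choose $E\supseteq D$ of size $M=\max\{|D|,\lceil d/\log d\rceil\}$, so that $\log M\sim\log d$.

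(1) Take $V$, $\nu$ and $\mu=\law(X\mid V)$ from Lemma~\ref{lem:couple}; the variable $V$ includes $(U,Y)$. Define a law $Q^0$ as follows. Draw $V$. Given $V$, draw $\mathbf X_{E^c}$ from its conditional law given $U$ under $Q$, and independently draw the features in $E$ i.i.d.\ from $\nu$. For $k\in E$, define $Q^k$ in the same way, except that $X_k$ is drawn from $\mu$. By (B), each $(Q^k,k)$ is a variant of $(Q,j)$.

The law of $(\nu,U,Y)$ lies in $\cG_a$. So under $Q^0$, the set $E$ is $a$-null if $a\in\{1,2\}$, and the set $[d]$ is $3$-null if $a=3$. In all cases the event $\mathcal E=\{S\cap E\ne\emptyset\}$ has $Q^0$-probability at most $\alpha$.

Include $V_1,\ldots,V_n$ in the sample. The likelihood ratio of $Q^k$ to $Q^0$ is then $\ell_k=\prod_i(d\mu_i/d\nu_i)(X_{ik})$. Fix $0<\varepsilon<1-\kappa_a$. By Lemma~\ref{lem:couple}, the $Q^k$-probability that $\ell_k>M^{1-\varepsilon}$ is $o(1)$, and it does not depend on $k$. Put
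\[
\bar\ell:=\frac1M\sum_{k\in E}\ell_k\one\{\ell_k\le M^{1-\varepsilon}\}.
\]
Under $Q^0$ and given $V_1,\ldots,V_n$, the $M$ summands are i.i.d., with mean at most $1$ and variance at most $M^{1-\varepsilon}$. Hence $\e_{Q^0}(\bar\ell-1)_+\le M^{-\varepsilon/2}$, and
\[
\frac1M\sum_{k\in E}\p_{Q^k}(k\in S)\le o(1)+\e_{Q^0}[\bar\ell\,\one_{\mathcal E}]\le\alpha+o(1).
\]
Let $j'$ be an index for which the summand on the left is smallest.

If $a=3$, then $Q^{j'}$ has signal set $\{j'\}$. If $a\in\{1,2\}$, modify $Q^{j'}$ by overwriting the features in $E\setminus\{j'\}$ with $Y/K$ on an independent event of probability $n^{-2}$. The result is still a variant, and it has signal set $E$. The law of the sample changes by at most $1/n$ in total variation.

(2) Obtain $Q'$ from $Q$ by replacing the features in $E\setminus\{j\}$ with i.i.d.\ draws from the law of $X_j$, independent of everything else. This is a variant with $j'=j$ and signal set $\{j\}$. Let $\mathcal E'$ be the event that $j$ has a strictly larger statistic than every other feature in $E$. Outside $\mathcal E'$, selecting $j$ entails a false selection. So $\p(j\in S)\le\alpha+\p(\mathcal E')$.

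The event $\mathcal E'$ depends only on the labels and the columns in $E$. If column $j$ were also independent of the labels, it would have probability at most $1/M$, by symmetry. Fix $0<\varepsilon<1-\kappa_0$. By the case $a=0$ of Lemma~\ref{lem:couple}, the likelihood ratio of the actual law to this symmetric one is at most $M^{1-\varepsilon}$ with probability $1-o(1)$. Thus $\p(\mathcal E')\le M^{-\varepsilon}+o(1)$.
\end{proof}

The proof of (1) applies even to procedures that observe $U$ and know all the laws $Q^k$.

\begin{remark}\label{rem:cluster}
For $a\in\{1,2\}$, a small cluster of features related to $j$ does not lower the threshold, even if the variant must keep that cluster intact. Suppose that $j\in C\subseteq D$, that $|C|=d^{o(1)}$, and that (B) holds with $\mathbf X_C$ in place of $X_j$. Cut $E$ into $\lfloor|E|/|C|\rfloor=d^{1-o(1)}$ blocks of size $|C|$, and set any leftover features to zero. Generate the first feature of each block as in the proof. Generate the rest of the block from the conditional law of $\mathbf X_{C\setminus\{j\}}$ given $(X_j,U,Y)$, with that first feature in place of $X_j$. The first features still form an $a$-null set under $Q^0$, and the likelihood ratios are unchanged, so the same bound follows. Under $Q^k$, block $k$ has the same joint law with $(\mathbf X_{E^c},U,Y)$ as $\mathbf X_C$ has under $Q$.
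\end{remark}

For $a\in\{1,2\}$ the hard variants have $d^{1-o(1)}$ signals. With few signals, the gap between the three guarantees can be closed by the screen-and-clean device of \cite{wr}.

\begin{cor}\label{cor:sparse}
For each $\delta\in(0,1)$ there is a $1$-valid procedure with the following property. Assume {\rm(A)} and {\rm(B)}, and that $Q$ has a signal set $L\ni j$ of size $d^{o(1)}$. In regime {\rm(F)}, or in regime {\rm(L)} with $J_0>0$, if $(1-\delta)\kappa_3>1$, then $\p(j\in S)\to1$.
\end{cor}

\begin{proof}
Set aside $n'=\lceil\delta n\rceil$ observations. On the others, run Algorithm~\ref{alg1} with $a=3$, $s=\lceil\sqrt d\,\rceil$ and level $1/m$, and call the output $S_1$. On the observations set aside, compute
\[
\Delta_l:=\max_y\sup_x\Big|\frac1{n'}\sum_i\one\{X_{il}\le x\}\big(\one\{Y_i=y\}-\pi_y\big)\Big|.
\]
Select $l\in S_1$ if $(2K+2)e^{-n'\Delta_l^2/2}<\alpha/|S_1|$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, $\Delta_l$ differs from its population value by more than $v$ with probability at most $(2K+2)e^{-n'v^2/2}$. The population value vanishes exactly when $X_l$ is independent of $Y$. A union bound given $S_1$ proves $1$-validity.

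Replacing $\alpha$ by $1/m$ does not affect the proof of Theorem~\ref{thm:power}. Together with Theorem~\ref{thm:valid}, this shows that $j\in S_1\subseteq L$ with probability $1-o(1)$. On that event the cutoff for $\Delta_j$ is $o(t)$. The population value of $\Delta_j$ is a positive constant in regime (F), and is at least a constant times $\theta$ in regime (L) because $h_0\neq0$. In both cases it is at least a constant times $t$, and $t\sqrt{n'}\to\infty$.
\end{proof}

\section{Examples}\label{sec:ex}

Throughout this section $K=2$, $\pi=(1/2,1/2)$ and $\sigma_y=(-1)^y$. We suppose that the remaining features satisfy (A) and (B).

\subsection{The Location Setting}
Let $U$ and $\xi$ be independent standard normal variables, and under $P_0$ let $X=\sqrt\rho\,U+\sqrt{1-\rho}\,\xi$ with $0<\rho<1$. Mapping $X$ and $U$ into $[0,1]$ does not change \eqref{eq:J}. The operator $T$ multiplies the Hermite polynomial of degree $k$ by $\rho^k$.

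Shift $X$ by $\theta\sigma_y$ in class $y$. Then $h=\sigma_Y\xi/\sqrt{1-\rho}$ and $h_0=\sigma_YX$, so
\[
J_0=1,\qquad J_1=J_2=J_3=\frac1{1-\rho}.
\]
RCS needs only a fraction $1-\rho$ of the observations that any ranking procedure needs in the worst case. It matches an oracle that observes $U$, and it remains valid for all distributions.

\subsection{The Scale Setting}
In the same model, multiply $X$ by $e^{\theta\sigma_y}$ in class $y$. Then $h=\sigma_Y(X\xi/\sqrt{1-\rho}-1)$ and $h_0=\sigma_Y(X^2-1)$, so
\[
J_0=2,\qquad J_1=J_2=\frac2{1-\rho^2},\qquad J_3=2+\frac\rho{1-\rho}.
\]
Here $J_3-J_2=\rho/(1+\rho)>0$. The variants in Theorem~\ref{thm:lower} have signal sets of size $o(d)$. So a procedure that must be valid for every signal set cannot match, even on sparse signal sets, one that may assume sparsity.

\subsection{A Gene Expressed in One Cell Type}
Let $U\sim\mathrm{Bernoulli}(q)$ indicate a cell type, with $0<q<1$, and let $X=U\one\{Y=2\}$. With $H$ the binary entropy function,
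\[
I_0=H(q/2)-\tfrac12H(q),\qquad I_1=\tfrac12(1+q)\log(1+q),\qquad I_2=I_3=q\log2 .
\]
The values of $I_0$ and $I_3$ are immediate. Since $X$ is a function of $(U,Y)$, the cost in Definition~\ref{def:info} is $-\e\log\nu(\{X\})$.

For $I_1$, convexity lets us take $\nu$ constant in class $1$ and a function of $U$ in class $2$. It is best to take $\nu=\delta_0$ on $\{Y=2,U=0\}$. If $\nu$ is Bernoulli$(b)$ on $\{Y=2,U=1\}$, it must be Bernoulli$(qb)$ in class $1$. The cost $-\frac12\log(1-qb)-\frac q2\log b$ is smallest at $b=1/(1+q)$.

For $I_2$, independence gives $p:=\p(X=1\mid\nu)\le\p(Y=2\mid\nu)=1/2$. The cost is therefore at least $\e H(p)\ge2\log2\cdot\e p=q\log2$, which equals $I_3$.

Thus $I_1<I_2$, and the joint null condition in the definition of a signal set has a strictly positive value. As $q\to0$, we have $I_1/I_0\to1/\log2$ and $I_2/I_0\to2$.

\section{Discussion}\label{sec:disc}

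Under (A) and (B), we have found the first-order sample size needed to select a feature under each of three error guarantees. The results support the view of \cite{gfs} that multivariate methods can find features that univariate ones miss. They also locate the source of the gain. For procedures valid for every signal set, and in the worst case over variants, it comes from structure shared by many features. By Remark~\ref{rem:cluster}, small clusters of related features add nothing to it.

The results have limits. The lower bounds are worst-case statements, and for a particular law a procedure may do better by using the neighbors of a feature. For $1$-valid or $2$-valid procedures and signal sets of size $d^\beta$ with $0<\beta<1$, we have not determined the threshold. The default tuning is designed for asymptotic generality and converges very slowly, and we report no numerical experiments. In practice one would use a small family of scores of the form \eqref{eq:free1}, with $Z$ a cell type label or a few principal components learned from separate data. Theorem~\ref{thm:valid} with $a=1$ holds unchanged for that choice.

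\section{Appendix}

\subsection{Technical Results}

\begin{lem}\label{lem:signal}
A procedure is $2$-valid if and only if $\p(S\setminus L\ne\emptyset)\le\alpha$ for every $Q$ that has a signal set $L$. It is $3$-valid if and only if this holds whenever $|L|\le s$.
\end{lem}

\begin{proof}
The complement of a signal set is $2$-null, which gives one direction. Conversely, let $N$ be $2$-null under $Q$. Overwrite all features outside $N$ with $Y/K$ on an independent event of probability $\eta$. The class marginals of such a feature are affine in $\eta$ and differ at $\eta=1$, so they coincide for at most one value of $\eta$. For all small $\eta>0$, the new law therefore has signal set $N^c$. Let $\eta\to0$.
\end{proof}

\begin{lem}\label{lem:dual}
Let $P$ be a profile and $a\in\{1,2,3\}$. The infimum defining $I_a(P)$ is attained, and
\[
I_a(P)=\sup_{\psi\ \mathrm{continuous}}\big\{\e_P\,\psi(X,U,Y)-\Psi_a(\psi)\big\}.
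\]
Moreover, $I_0\le I_1\le I_2\le I_3=I(X;Y\mid U)\le\log K$.
\end{lem}

\begin{proof}
Since the law of $Y$ is fixed, $\cG_a$ is defined by the equations $\e[\phi\cdot(\one\{Y=y\}-\pi_y)]=0$. Here $\phi$ ranges over continuous linear functions of $\nu$, continuous functions of $\nu$, or continuous functions of $(\nu,U)$, for $a=1,2,3$ respectively. So the laws $\Gamma$ of $(X,\nu,U,Y)$ whose $(\nu,U,Y)$-marginal lies in $\cG_a$ form a convex and weakly compact set.

Let $\Gamma^\circ$ have the same $(\nu,U,Y)$-marginal as $\Gamma$, with $X$ drawn from $\nu$ given these variables. The map $\Gamma\mapsto\Gamma^\circ$ is linear and weakly continuous, and the cost in Definition~\ref{def:info} equals $\KL(\Gamma\,\|\,\Gamma^\circ)$. Relative entropy is jointly convex and weakly lower semicontinuous \cite{de}. Hence the infimum is attained.

Extend $I_a$ to all signed measures on $[0,1]\times\cU\times[K]$ by the same definition, with value $+\infty$ when there is no admissible $\Gamma$. This extension is convex. It is also lower semicontinuous, because its sublevel sets are continuous images of compact sets. Its convex conjugate at a continuous $\psi$ is $\sup_\Gamma\{\e_\Gamma\psi-\KL(\Gamma\,\|\,\Gamma^\circ)\}$. Maximize first over the conditional law $\mu$ of $X$, using the Gibbs variational formula $\sup_\mu\{\int\psi\,d\mu-\KL(\mu\,\|\,\nu)\}=\log\int e^\psi d\nu$. This shows that the conjugate is $\Psi_a(\psi)$. The Fenchel--Moreau theorem gives the dual formula.

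The inclusions $\cG_3\subseteq\cG_2\subseteq\cG_1$ give $I_1\le I_2\le I_3$. For $a=1$, the variables $X$ and $Y$ are independent under $\Gamma^\circ$, so data processing gives $I_1\ge I(X;Y)$. For $a=3$, they are conditionally independent given $U$ under $\Gamma^\circ$, so $I_3\ge I(X;Y\mid U)$. Equality holds for $\nu=\law(X\mid U)$, which is admissible because $U$ is independent of $Y$.
\end{proof}

In regime (L), let $\Pi$ be the orthogonal projection of $L^2(P_0)$ onto the closure of the space of functions $g-\e_0[g\mid U,Y]$, where $g=g(X,Y)$ is square integrable.

\begin{lem}\label{lem:proj}
We have
\[
J_1=\e_0(\Pi h)^2=\sup\big\{2\e_0[hg]-\e_0(g-f)^2\big\},
\]
where the supremum is over centered continuous $g(x,y)$ and continuous $f(u,y)$. The function $\Pi h$ is centered, and $r:=h-\Pi h$ satisfies $\e_0[r\mid U,Y]=\e_0[r\mid X,Y]=0$.
\end{lem}

\begin{proof}
Under $P_0$, the class is independent of $(X,U)$. So $\Pi$ acts by the same linear map in each class and commutes with centering, and $\Pi h$ is centered. Both $h$ and $\Pi h$ have conditional mean zero given $(U,Y)$, hence so does $r$. Since $r$ is orthogonal to every $g-\e_0[g\mid U,Y]$, it is then orthogonal to every $g(X,Y)$.

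Centering $g$ and $f$ leaves $\e_0[hg]$ unchanged and does not increase $\e_0(g-f)^2$. By density, the supremum may thus be taken over all square integrable $g$ and $f$. The best $f$ is $\e_0[g\mid U,Y]$, and $\e_0[hg]=\e_0[h(g-f)]$. So the supremum is $\e_0(\Pi h)^2$.

The supremum also equals $\sup_g\{2\e_0[h_0g]-\e_0[g(g-Tg)]\}$. The operator $T$ is self-adjoint with spectrum in $[0,1]$. If $\omega$ is the spectral measure of $h_0$, this last supremum is $\int(1-\lambda)^{-1}\omega(d\lambda)=J_1$.
\end{proof}

\begin{lem}\label{lem:couple}
Assume regime {\rm(F)} or {\rm(L)}, let $(X,U,Y)\sim P_d$, and let $a\in\{1,2,3\}$. On an extended probability space, there are a variable $V$ that includes $(U,Y)$ and a $V$-measurable random probability measure $\nu$ such that:
\begin{enumerate}
\item the law of $(\nu,U,Y)$ lies in $\cG_a$;
\item $\mu:=\law(X\mid V)$ is almost surely absolutely continuous with respect to $\nu$;
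\item the sum of $n$ independent copies of $\zeta:=\log(d\mu/d\nu)(X)$, divided by $\log d$, converges to $\kappa_a$ in probability.
\end{enumerate}
For $a=0$, statements {\rm(2)} and {\rm(3)} hold with $V=Y$ and $\nu=\law(X)$.
\end{lem}

\begin{proof}
In regime (F), for $a\ge1$ take a minimizer from Lemma~\ref{lem:dual} and set $V=(\nu,U,Y)$. For every $a$, the variable $\zeta$ is then integrable with mean $I_a(P)$, and the law of large numbers applies.

In regime (L), by Chebyshev's inequality, (3) follows from
\begin{equation}\label{eq:mom}
\e\zeta=\tfrac12\theta^2(J_a+o(1)),\qquad\e\zeta^2=O(\theta^2).
\end{equation}
We write the class argument as a subscript. For $p\in[0,\infty)^K$, put $\bar p=\sum_y\pi_yp_y$ and
\[
\Phi_k(p):=\sum_y\pi_y\,p_y\log^k(p_y/\bar p),\qquad k=1,2.
\]
Both functions lie between $0$ and $C|p-\one|^2$, with $C$ depending only on $\pi$. Near $\one$ this follows from Taylor's theorem, and elsewhere from $\Phi_k(p)\le C\bar p$. Also, $\Phi_1(\one+v)=\frac12\sum_y\pi_y(v_y-\bar v)^2+o(|v|^2)$. By uniform integrability, if random vectors $p$ satisfy $(p-\one)/\theta\to v$ in $L^2(P_0)$, then
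\begin{equation}\label{eq:Phi}
\e_0\Phi_1(p)=\tfrac12\theta^2\Big(\sum_y\pi_y\e_0(v_y-\bar v)^2+o(1)\Big),\qquad\e_0\Phi_2(p)=O(\theta^2).
\end{equation}

Let $p_y=1+\theta h_{\theta,y}$, the density of $(X,U)$ in class $y$. For $a=3$, take $V=(U,Y)$ and $\nu=\law(X\mid U)$. Then $\zeta=\log(p_Y/\bar p)$ and $\e\zeta^k=\e_0\Phi_k(p)$, so \eqref{eq:Phi} gives \eqref{eq:mom}. For $a=0$, argue in the same way with $\e_0[p_y\mid X]$ in place of $p_y$.

Since $\cG_2\subseteq\cG_1$ and $J_1=J_2$, it remains to treat $a=2$. The idea is to move the component $r$ of Lemma~\ref{lem:proj} into a rare event on which $\nu=\delta_X$, where it costs nothing.

\emph{Splitting the densities.} Put $w=\max_y|r_y|$, $\Xi=w+\sum_y|h_{\theta,y}|$ and $G=\{\theta\,\Xi\le1/4\}$. The variables $\Xi^2$ are uniformly integrable, so
\begin{equation}\label{eq:trunc}
\e_0[(1+\theta\,\Xi)\one_{G^c}]\le20\,\theta^2\,\e_0[\Xi^2\one_{G^c}]=o(\theta^2).
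\end{equation}
Define
\[
A_y=\{1+\theta(h_{\theta,y}-w-r_y)\}\one_G,\qquad B_y=\theta(w+r_y)\one_G .
\]
These are nonnegative, $A_y\le2$, and $A_y+B_y=p_y\one_G$. Without the factor $\one_G$, neither $\e_0[A_y\mid U]$ nor $\e_0[B_y\mid X]$ would depend on $y$, by Lemma~\ref{lem:proj}. By \eqref{eq:trunc}, that factor changes them by $o(\theta^2)$ in $L^1$. With the convention $0/0=0$, set
\[
A'_y=A_y\,\frac{\min_{y'}\e_0[A_{y'}\mid U]}{\e_0[A_y\mid U]},\qquad
B'_y=B_y\,\frac{\min_{y'}\e_0[B_{y'}\mid X]}{\e_0[B_y\mid X]},\qquad C_y=p_y-A'_y-B'_y .
\]
Now $\e_0[A'_y\mid U]$, $\e_0[B'_y\mid X]$ and $\e_0C_y$ do not depend on $y$. Moreover, $0\le A_y-A'_y\le C_y$ and $\e_0C_y=o(\theta^2)$. Since $A_y\le2$, the $L^2$ norm of $A_y-A'_y$ is $o(\theta)$. Together with \eqref{eq:trunc}, this gives
\begin{equation}\label{eq:Aprime}
(A'_y-1)/\theta\to(\Pi h)_y-w\quad\text{in }L^2(P_0).
\end{equation}

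\emph{The coupling.} Given $(X,U,Y)$, draw $\tau\in\{1,2,3\}$ with probabilities $A'_Y/p_Y$, $B'_Y/p_Y$ and $C_Y/p_Y$. Then $\tau$ is independent of $Y$. The variable $V$ records $(U,Y,\tau)$ and the further variables named below.
\begin{itemize}
\item If $\tau=1$, let $\nu=\law(X\mid U,\tau=1)$. Given $\tau=1$, the variable $U$ is independent of $Y$. Here $\zeta=\log(A'_Y/\bar A')$.
\item If $\tau=2$, record $X$ and let $\nu=\delta_X$. Given $\tau=2$, the variable $X$ is independent of $Y$. Here $\zeta=0$.
\item If $\tau=3$, put $X^Y=X$, and for $y\ne Y$ draw $X^y$ independently from $\law(X\mid Y=y,\tau=3)$. Record $(X^1,\ldots,X^K)$ and let $\nu=\sum_y\pi_y\delta_{X^y}$. Given $\tau=3$, this vector is independent of $Y$. Here $0\le\zeta\le\log(1/\pi_Y)$.
\end{itemize}
Thus $\nu$ is independent of $Y$, and $\mu\ll\nu$. Since $\p(\tau=3)=o(\theta^2)$, we have $\e\zeta^k=\e_0\Phi_k(A')+o(\theta^2)$ for $k=1,2$. The function $w$ does not depend on $y$, and $\Pi h$ is centered. So \eqref{eq:Phi}, \eqref{eq:Aprime} and Lemma~\ref{lem:proj} give \eqref{eq:mom}.
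\end{proof}

\end{document}
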